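# A SHORT PROOF OF THE FLORES-BAZÁN–LÓPEZ EXISTENCE THEOREM FOR MULTIVALUED COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Flores-Bazán and López proved an existence theorem for multivalued complementarity problems on the non-negative orthant with data $\Phi+\Psi+q$. Both multifunctions are upper semicontinuous with nonempty compact convex values, $\Phi$ is $c$-subhomogeneous and of class $\mathbf{GT}(d)$ or $\mathbf{G\tilde T}(d)$, and $\Psi$ is copositive and, respectively, zero-subhomogeneous or uniformly bounded. The solution set is nonempty and compact if $q$ is strictly positive on the nonzero solutions of the problem with data $\Phi$ alone. It is nonempty if $q$ is non-negative on them and a closedness condition holds. We derive the whole theorem from Kakutani's fixed point theorem and a single a priori bound. The proof treats the two classes together and shows that uniform boundedness can replace zero-subhomogeneity.

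**Mathematics Subject Classification.** 90C33, 47J20, 49J53.

*Keywords and phrases.* Multivalued complementarity problem, copositive mappings, García mappings, a priori bound.

## 1. INTRODUCTION AND NOTATION

Let $F:\mathbb R^n_+\rightrightarrows\mathbb R^n$ be a multifunction and let $q\in\mathbb R^n$. The *multivalued complementarity problem* is to

$$\text{find } x\ge 0,\ y\in F(x)\ \text{ such that }\ y+q\ge 0,\quad \langle y+q,x\rangle=0. \tag{MCP}$$

We write $\mathcal S(q,F)$ for the set of vectors $x$ that solve it.

The principal existence result of Flores-Bazán and López [6, Theorem 5.2] concerns $F=\Phi+\Psi$, where $\Phi$ need not be copositive or monotone. It generalizes results of Gowda and Pang [8] and of Parida and Sen [12]. The proof in [6] studies three unbounded sequences separately:

- solutions of truncated problems, to show that their multipliers tend to zero along a subsequence, so that an abstract theorem from [8] applies ([6], Theorem 3.1, Lemma 4.6);
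- solutions for vectors $q^k\to q$, to verify the closedness hypothesis of that theorem ([6], Lemma 5.1);
- solutions for $q$ itself, to estimate the asymptotic cone of the solution set ([6], Proposition 4.7).

Each study rests on the basic lemma ([6], Lemma 3.3) and splits into two cases according to the class of $\Phi$. The compactness statement is obtained last, from the statement that assumes closedness.

We reverse this order. For a fixed vector $d>0$, we show under the strict hypothesis on $q$ that the single set

$$\mathcal A(q,F)\doteq\bigcup_{\theta\ge0}\mathcal S(q+\theta d,F)$$

is bounded. This gives existence and compactness together, and the statement that assumes closedness follows by replacing $q$ with $q+\varepsilon d$. No closedness lemma, asymptotic cone or abstract theorem of Gowda–Pang type is needed. Moreover, copositivity of a bounded $\Psi$ passes to the limit without any homogeneity, so one hypothesis on $\Psi$ and one inequality serve for both classes.

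The ingredients have a history. The problems with data $q+\theta d$ appear in the work of Eaves [3] and Karamardian [10], and for multifunctions in [8, 12]. Proving existence by excluding unbounded sequences of approximate solutions is the idea of Smith's exceptional sequences [13]. Passing from the interior of a polar cone to its boundary by closedness is familiar for copositive problems [4, Section 2.5]. The rescaling, the subsequence of constant support and the two test vectors in our proof come from [6]. Our contribution is the reduction to one bound and the common treatment of the two classes. The method of [6] was developed further in [5, 11]. We have consulted only the abstracts of those two papers, and claim no priority for our weaker hypotheses on $\Psi$.

Section 2 collects the definitions. Section 3 contains the classical fixed point step, and Section 4 proves the theorem. Section 5, which is not needed for that proof, obtains Theorems 5.5 and 5.7 of [6] in the same way. No result of [6] is used.

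Inequalities between vectors are componentwise. We put $I=\{1,\dots,n\}$, $\operatorname{supp}x=\{i\in I:x_i\ne0\}$ and $\Delta_d=\{x\ge0:\langle d,x\rangle=1\}$. For $J\subseteq I$, the subvector of $w$ indexed by $J$ is $w_J$, and

$$P_J\doteq\{x\ge0:\ \emptyset\ne\operatorname{supp}x\subseteq J\}.$$

This set is denoted by $\operatorname{pos}^+\Delta_J$ in [6]. For $A\subseteq\mathbb R^n$,

$$A^*\doteq\{q:\langle q,v\rangle\ge0\ \ \forall v\in A\},\qquad A^\#\doteq\{q:\langle q,v\rangle>0\ \ \forall v\in A\setminus\{0\}\}.$$

Finally, $\mathcal D(F)\doteq\{q:\mathcal S(q,F)\neq\emptyset\}$. This set is *closed at* $q$ if it contains $q$ whenever it contains a sequence converging to $q$.

## 2. DEFINITIONS AND PRELIMINARIES

Let $\mathcal X$ be the class of upper semicontinuous multifunctions $\mathbb R^n_+\rightrightarrows\mathbb R^n$ with nonempty compact convex values. Equivalently, the values are nonempty and convex, and the graph over each compact subset of $\mathbb R^n_+$ is compact [1, Section 1.1]. The second description shows that $\mathcal X$ is closed under addition.

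From now on we fix $d>0$ and a function $c:(0,\infty)\to(0,\infty)$ with $c(t)\to+\infty$ as $t\to+\infty$. A multifunction $\Phi$ is called

- *$c$-subhomogeneous* if $\Phi(\lambda x)\subseteq c(\lambda)\Phi(x)$ for all $x\in\Delta_d$ and $\lambda>0$;
- *zero-subhomogeneous* if $\Phi(\lambda x)\subseteq\Phi(x)$ for all $x\in\Delta_d$ and $\lambda>0$;
- *uniformly bounded* if $\Phi(\mathbb R^n_+)$ is bounded;
- *copositive* if $\langle y,x\rangle\ge0$ for all $x\ge0$ and $y\in\Phi(x)$;
- a *$\mathbf G(d)$-mapping* (after García [7]) if $\mathcal S(\tau d,\Phi)=\{0\}$ for all $\tau>0$.

A zero-subhomogeneous $\Psi\in\mathcal X$ is uniformly bounded, since its range lies in the compact set $\Psi(\Delta_d\cup\{0\})$.

**Definition 2.1** ([6], Definition 4.1). Call a triple $(v,w,J)$ *critical* for $\Phi$ if

$$v\in P_J,\qquad w\in\Phi(v),\qquad w\ge0,\qquad w_J=0.$$

Then $\Phi$ belongs to

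- $\mathbf T(d)$ if $\langle y,v\rangle\ge0$ for every critical triple $(v,w,J)$ and all $x\in P_J$, $y\in\Phi(x)$;
- $\tilde{\mathbf T}(d)$ if $\langle y,x\rangle\ge0$ for every critical triple $(v,w,J)$ and all $x\in P_J$, $y\in\Phi(x)$.

We set $\mathbf{GT}(d)=\mathbf G(d)\cap\mathbf T(d)$ and $\mathbf{G\tilde T}(d)=\mathbf G(d)\cap\tilde{\mathbf T}(d)$.

Several of these definitions also require $0\in\Phi(0)$ in [6]. We do not need that condition.

We shall use Kakutani's theorem [9]: *a multifunction from a nonempty compact convex subset of a Euclidean space into itself, with closed graph and nonempty convex values, has a fixed point.*

## 3. THE AUGMENTED PROBLEM

The following lemma is classical (see [3, 8, 10]). We include a proof, which uses a product multifunction as in Debreu [2].

**Lemma 3.1.** *Let $F\in\mathcal X$ and $q\in\mathbb R^n$.*

(a) *For each $\sigma>0$ there are $\theta\ge0$ and $x\in\mathcal S(q+\theta d,F)$ such that $\theta=0$ or $\langle d,x\rangle=\sigma$.*

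(b) *If $\mathcal A(q,F)$ is bounded, then $\mathcal S(q,F)$ is nonempty and compact.*

*Proof.* (a) Let $D=\{x\ge0:\langle d,x\rangle\le\sigma\}$, and let $B$ be a closed ball containing $F(D)+q$. Kakutani's theorem applies on $D\times B$ to

$$(x,z)\mapsto\Big(\operatorname*{argmin}_{u\in D}\,\langle z,u\rangle\Big)\times\big(F(x)+q\big).$$

Let $(x,z)$ be a fixed point, and let $\theta$ be the least non-negative number with $z+\theta d\ge0$. Evaluating $\langle z,\cdot\rangle$ at the vertices of $D$ gives $\langle z,x\rangle=\min\{0,\min_i\sigma z_i/d_i\}=-\theta\sigma$. Hence

$$0\le\langle z+\theta d,x\rangle=-\theta\,(\sigma-\langle d,x\rangle)\le0,$$

which proves (a).

(b) Choose $\sigma>0$ with $\langle d,x\rangle<\sigma$ on $\mathcal A(q,F)$. Then (a) forces $\theta=0$, so $\mathcal S(q,F)\ne\emptyset$. This set is contained in $D$, and it is the projection of a closed subset of the compact graph of $F$ over $D$. Hence it is compact. $\square$

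## 4. MAIN EXISTENCE RESULT

**Theorem 4.1.** *Let $\Phi\in\mathcal X$ be $c$-subhomogeneous and belong to $\mathbf{GT}(d)$ or to $\mathbf{G\tilde T}(d)$. Let $\Psi\in\mathcal X$ be copositive and uniformly bounded.*

(a) *If $q\in[\mathcal S(0,\Phi)]^*$ and $\mathcal D(\Phi+\Psi)$ is closed at $q$, then $\mathcal S(q,\Phi+\Psi)$ is nonempty.*

(b) *If $q\in[\mathcal S(0,\Phi)]^\#$, then $\mathcal S(q,\Phi+\Psi)$ is nonempty and compact.*

Since zero-subhomogeneous members of $\mathcal X$ are uniformly bounded, this contains both cases of [6, Theorem 5.2].

*Proof.* (b) By Lemma 3.1(b), it suffices to show that $\mathcal A(q,\Phi+\Psi)$ is bounded. Otherwise there are $x^k\ge0$, $y^k\in\Phi(x^k)$, $r^k\in\Psi(x^k)$ and $\theta_k\ge0$ with

$$z^k\doteq y^k+r^k+q+\theta_kd\ge0,\qquad\langle z^k,x^k\rangle=0,\qquad 0<\sigma_k\doteq\langle d,x^k\rangle\to+\infty. \tag{4.1}$$

Put $v^k=x^k/\sigma_k\in\Delta_d$ and $w^k=y^k/c(\sigma_k)\in\Phi(v^k)$. The graph of $\Phi$ over $\Delta_d$ is compact and $\Psi$ is uniformly bounded. Passing to a subsequence, we may therefore assume that all $x^k$ have the same support $J\neq\emptyset$ and that

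$$v^k\to v\in\Delta_d\cap P_J,\qquad w^k\to w\in\Phi(v),\qquad r^k\to r.$$

By (4.1), $z^k_J=0$. By copositivity, $\langle r,v\rangle=\lim\langle r^k,v^k\rangle\ge0$.

Now

$$\frac{z^k}{c(\sigma_k)}=w+\frac{\theta_k}{c(\sigma_k)}\,d+o(1).$$

Any coordinate in $J$ shows that $\theta_k/c(\sigma_k)$ converges, say to $\tau\ge0$. In the limit, $w+\tau d\ge0$ and $(w+\tau d)_J=0$, so $0\ne v\in\mathcal S(\tau d,\Phi)$. As $\Phi\in\mathbf G(d)$, we must have $\tau=0$. Thus $v\in\mathcal S(0,\Phi)$ and $(v,w,J)$ is critical.

Take $u^k=v$ if $\Phi\in\mathbf T(d)$, and $u^k=v^k$ otherwise. In both cases $u^k\in\Delta_d\cap P_J$ and $u^k\to v$. Since $x^k\in P_J$, Definition 2.1 gives $\langle y^k,u^k\rangle\ge0$. Therefore

$$0=\langle z^k,u^k\rangle\ge\theta_k+\langle r^k+q,u^k\rangle. \tag{4.2}$$

Dropping $\theta_k$ and letting $k\to\infty$, we get $0\ge\langle r+q,v\rangle\ge\langle q,v\rangle$. This contradicts $q\in[\mathcal S(0,\Phi)]^\#$.

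(a) For every $\varepsilon>0$ we have $q+\varepsilon d\in[\mathcal S(0,\Phi)]^\#$, so $q+\varepsilon d\in\mathcal D(\Phi+\Psi)$ by (b). Closedness at $q$ gives $q\in\mathcal D(\Phi+\Psi)$. $\square$

Inequality (4.2) also yields the result of [6, Corollary 5.3(a)], which needs no closedness hypothesis.

**Corollary 4.2.** *If $\Phi\in\mathcal X\cap\mathbf{GT}(d)$ is $c$-subhomogeneous and $q\in[\mathcal S(0,\Phi)]^*$, then $\mathcal S(q,\Phi)$ is nonempty.*

*Proof.* Otherwise Lemma 3.1(a), with $\sigma=k$, produces sequences satisfying (4.1) with $r^k=0$ and $\theta_k>0$. The derivation of (4.2) made no use of the hypothesis on $q$. It gives $v\in\mathcal S(0,\Phi)$ with $0\ge\theta_k+\langle q,v\rangle>0$, a contradiction. $\square$

**Remark 4.3.** If $\mathcal S(\tau d,\Phi)=\{0\}$ for all $\tau\ge0$, then there are no critical triples and $[\mathcal S(0,\Phi)]^\#=\mathbb R^n$. For such a $c$-subhomogeneous $\Phi\in\mathcal X$, Theorem 4.1(b) applies to every $q$ and every copositive uniformly bounded $\Psi\in\mathcal X$. This is the existence assertion in [6, Theorem 5.12].

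**Example 4.4.** Theorem 4.1 covers data outside the hypotheses of [6, Theorem 5.2]. Let $n=3$, $c(t)=t$, and

$$\Phi(x)=(x_1-3x_2,\ x_2,\ 0),\qquad\Psi(x)=\frac{x}{1+\langle d,x\rangle}.$$

For $p\ge0$, every $x\in\mathcal S(p,\Phi)$ satisfies $x_2=0$, then $x_1=0$, and $p_3x_3=0$. Hence $\Phi\in\mathbf G(d)$, and $\mathcal S(0,\Phi)$ is the ray generated by $e^3=(0,0,1)$. The range of $\Phi$ is orthogonal to this ray, so $\Phi\in\mathbf T(d)$. However, $\Phi\notin\tilde{\mathbf T}(d)$, because $(e^3,0,I)$ is critical and $\langle\Phi(x),x\rangle=-1$ at $x=(1,1,0)$. The mapping $\Psi$ is copositive and uniformly bounded, but not zero-subhomogeneous. Theorem 4.1(b) applies whenever $q_3>0$.

## 5. FURTHER EXISTENCE RESULTS

The other two perturbation theorems in Section 5 of [6] also follow by bounding $\mathcal A(q,\Phi+\Psi)$. A multifunction $\Phi$ is

- *$c$-Moré* if for all $\lambda\ge1$, $v\in\Delta_d$ and $y\in\Phi(\lambda v)$ there is $w\in\Phi(v)$ with $\langle y,v\rangle\ge c(\lambda)\langle w,v\rangle$;
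- *monotone* if $\langle y-b,x-a\rangle\ge0$ whenever $y\in\Phi(x)$ and $b\in\Phi(a)$.

Put

$$U_0(\Phi)\doteq\{v\ge0:\langle w,v\rangle=0\text{ for some }w\in\Phi(v)\},$$

$$V_q(\Phi)\doteq\{v\ge0:\langle b+q,v\rangle\le0\text{ for all }b\in\Phi(\mathbb R^n_+)\}.$$

The next result is [6, Theorem 5.5], without its assumption that $\Psi$ be uniformly bounded.

**Theorem 5.1.** *Let $\Phi,\Psi\in\mathcal X$ be copositive, and let $\Phi$ be $c$-Moré.*

(a) *If $q\in[U_0(\Phi)]^*$ and $\mathcal D(\Phi+\Psi)$ is closed at $q$, then $\mathcal S(q,\Phi+\Psi)$ is nonempty.*

(b) *If $q\in[U_0(\Phi)]^\#$, then $\mathcal S(q,\Phi+\Psi)$ is nonempty and compact.*

*Proof.* For (b), suppose that (4.1) holds with $\sigma_k\ge1$, and put $v^k=x^k/\sigma_k$. Choose $w^k\in\Phi(v^k)$ with $\langle y^k,v^k\rangle\ge c(\sigma_k)\langle w^k,v^k\rangle$. Along a subsequence, $v^k\to v\in\Delta_d$ and $w^k\to w\in\Phi(v)$. Copositivity and $\langle z^k,v^k\rangle=0$ give

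$$0\le c(\sigma_k)\langle w^k,v^k\rangle\le-\langle q,v^k\rangle.$$

Hence $\langle w,v\rangle=0$ and $\langle q,v\rangle\le0$, contrary to the hypothesis. So $\mathcal A(q,\Phi+\Psi)$ is bounded, and Lemma 3.1(b) applies. Part (a) follows by applying (b) to $q+\varepsilon d$. $\square$

The last result is [6, Theorem 5.7], with uniform boundedness in place of zero-subhomogeneity.

**Theorem 5.2.** *Let $\Phi,\Psi\in\mathcal X$ be copositive, with $\Phi$ monotone and $\Psi$ uniformly bounded.*

(a) *If $\langle q,v\rangle=0$ for all $v\in V_q(\Phi)$ and $\mathcal D(\Phi+\Psi)$ is closed at $q$, then $\mathcal S(q,\Phi+\Psi)$ is nonempty.*

(b) *If $V_q(\Phi)=\{0\}$, then $\mathcal S(q,\Phi+\Psi)$ is nonempty and compact.*

*Proof.* For (b), suppose that (4.1) holds. Along a subsequence, $x^k/\sigma_k\to v\in\Delta_d$ and $r^k\to r$, with $\langle r,v\rangle\ge0$. Fix $a\ge0$ and $b\in\Phi(a)$. Once $\sigma_k\ge\langle d,a\rangle$, monotonicity gives

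$$\langle b+r^k+q,x^k-a\rangle\le\langle z^k,x^k-a\rangle\le0.$$

Dividing by $\sigma_k$ and passing to the limit, we obtain $\langle b+q,v\rangle\le-\langle r,v\rangle\le0$. Thus $0\ne v\in V_q(\Phi)$, a contradiction, and Lemma 3.1(b) applies.

For (a), let $\varepsilon>0$ and $v\in V_{q+\varepsilon d}(\Phi)\subseteq V_q(\Phi)$. Then $\langle q,v\rangle=0$, and any $b\in\Phi(v)$ satisfies

$$0\ge\langle b+q+\varepsilon d,v\rangle\ge\varepsilon\langle d,v\rangle.$$

So $v=0$. By (b), $q+\varepsilon d\in\mathcal D(\Phi+\Psi)$, and closedness at $q$ completes the proof. $\square$
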